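# A short proof that FFD and BFD have no worst case ratio for the Generalized Bin Packing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Generalized Bin Packing Problem, one minimizes the cost of the selected bins minus the profit of the loaded non-compulsory items. Baldi, Crainic, Perboli and Tadei proved that, for this objective, their First Fit Decreasing and Best Fit Decreasing heuristics have neither an absolute nor an asymptotic worst case ratio. This note proves their theorem in a few lines, with one bin type, two item types and no analysis of the heuristics' profitability test. The same instances also give their results on four semi-online algorithms.

*Keywords:* Generalized Bin Packing Problem; First Fit Decreasing; Best Fit Decreasing; Worst case analysis.

## 1. Introduction

A carrier usually has some freight that it must ship and other freight that it accepts only when this pays. The Generalized Bin Packing Problem (GBPP) of Baldi et al. (2012) models this situation. Bins have capacities and costs, compulsory items must be loaded, and non-compulsory items bring a profit if they are loaded.

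For classical bin packing, Johnson et al. (1974) established the asymptotic ratio 17/10 for First Fit and Best Fit, and 11/9 for First Fit Decreasing (FFD) and Best Fit Decreasing (BFD). Baldi et al. (2012) adapted FFD and BFD to the GBPP. Baldi et al. (2013) showed that First Fit and Best Fit have no worst case ratio for the online GBPP. Baldi et al. (2014) proved the same for FFD and BFD in their Theorem 1, and for four semi-online algorithms in their Theorems 2 and 3. Baldi & Bruglieri (2017) recast the problem with a non-negative objective. They showed that it has no constant-factor polynomial-time approximation unless P = NP, and that FFD and BFD fail to approximate it.

This note gives a simpler proof of Theorem 1 of Baldi et al. (2014). The original proof uses two bin types and four item types. It follows the profitability test through five different bin configurations and ends with a lemma on two-parameter families of instances. The proof below uses one bin type, two item types and one parameter. It does not follow the profitability test at all, because the loss is already unavoidable once the compulsory items have been packed.

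The ingredients have precedents. Offsetting bin costs by the profits of non-compulsory items is the mechanism of Baldi et al. (2014). Presenting small items before the large items that would complement them is a classical way to defeat First Fit and other online algorithms (Johnson et al., 1974; Yao, 1980). Excluding every ratio by means of a zero optimum is a standard device. The observation made here is that all four sorting rules of the heuristics create this bad order themselves when the small items are the compulsory ones.

I had access to Baldi et al. (2013) and Baldi & Bruglieri (2017) only through their abstracts, so I have not compared their proofs with this one line by line. Two remarks give a comparison that does not depend on those proofs. Remark 1 shows that no counterexample has fewer bin and item types in total. Remark 2 shows that, when rejected profits are charged as penalties, no counterexample can keep its types fixed with positive data, as both the present instances and those of Baldi et al. (2014) do.

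Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 concludes.

## 2. Problem setting

An instance consists of a set $J$ of bins and a set $I$ of items. Bin $j$ has capacity $W_j$ and cost $C_j$, and item $i$ has volume $w_i$. The items are partitioned into compulsory items $I^C$ and non-compulsory items $I^{NC}$, and each $i\in I^{NC}$ has a profit $p_i$. Profits of compulsory items do not enter the objective and are omitted. Bins, or items, with identical attributes are of the same *type*.

A solution selects some bins and loads into them all the compulsory items and any subset of the non-compulsory ones, respecting the capacities. The *net cost* of a selected bin is its cost minus the profits of the non-compulsory items it holds. The value of a solution, which is to be minimized, is the sum of the net costs of its bins.

## 3. Worst case results

Write $OPT(\iota)$ for the optimum of an instance $\iota$, and $A(\iota)$ for the value obtained by an algorithm $A$. An asymptotic worst case ratio for $A$ requires constants $R>0$ and $K$ such that

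$$A(\iota)\le R\cdot OPT(\iota)+K\qquad\text{for every instance }\iota. \tag{1}$$

An absolute worst case ratio requires the same with $K=0$. It therefore suffices to refute (1).

For an integer $n\ge1$, let $\iota_n$ be the instance with

- bins of capacity 3 and cost 1, one bin being available for each item;
- $3n$ compulsory items of volume 1;
- $3n$ non-compulsory items of volume 2 and profit 1.

**Lemma 1**

*We have $OPT(\iota_n)=0$. Every solution of $\iota_n$ that packs the compulsory items three to a bin has value at least $n$.*

**Proof**

A bin holds at most one non-compulsory item, so no bin has negative net cost. Pairing each compulsory item with a non-compulsory one gives $3n$ bins of net cost 0, so the optimum is 0. Packing the compulsory items three to a bin gives $n$ full bins of net cost 1, so the value is then at least $n$. □

The FFD and BFD heuristics of Baldi et al. (2012, 2014) work in three steps.

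1. *Sorting.* The compulsory items come first, by non-increasing volume, and the non-compulsory items follow. Bins are sorted by non-decreasing cost per unit of capacity. There are four sorting rules, which differ only in the order of the non-compulsory items and in how ties between bins are broken.
2. *Loading.* Each item in turn goes into an open bin with enough room, if there is one. FFD takes the first such bin, and BFD takes one with the least room. If there is none, a compulsory item opens the first unused bin that can hold it. A non-compulsory item either opens a bin or is rejected, according to a look-ahead profitability test whose details are not needed here.
3. *Post-optimization.* Where possible, the whole content of a selected bin is moved to a strictly cheaper unused bin.

**Theorem 1**

*Let $A$ be FFD or BFD, with any of the four sorting rules. No real numbers $R$ and $K$ satisfy (1), even if only the instances $\iota_n$ are considered. Hence $A$ has neither an asymptotic nor an absolute worst case ratio for the GBPP.*

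**Proof**

On $\iota_n$, algorithm $A$ loads the compulsory items first. It opens a bin only when no open bin has room, so it packs them three to a bin. Post-optimization changes nothing, since all bins have the same cost. By Lemma 1, $A(\iota_n)\ge n$ and $OPT(\iota_n)=0$. Thus (1) would give $n\le K$ for every $n$, which is impossible. □

This completes the proof of the main theorem. Since the types in $\iota_n$ do not change with $n$, the conclusion holds even if $R$ and $K$ may depend on the bin and item types.

One might prefer to define the ratios only over instances with a positive optimum, or as a limit when the optimum grows. Corollary 1 covers these definitions too.

**Corollary 1**

*Let $A$ be as in Theorem 1. For all integers $m,n\ge1$, there is an instance $\iota$ with the same types as $\iota_n$ such that $OPT(\iota)=m$ and $A(\iota)\ge m+n$. In particular, for $n=m^2$, both $OPT(\iota)$ and $A(\iota)/OPT(\iota)$ tend to infinity with $m$.*

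**Proof**

Add $3m$ compulsory items of volume 1, and as many bins, to $\iota_n$. Now $A$ fills $m+n$ bins with compulsory items, and no bin has negative net cost, so $A(\iota)\ge m+n$.

Pairing the old items as in Lemma 1 and putting the new ones into $m$ bins gives a solution of value $m$. Conversely, suppose that a solution uses $b$ bins and loads $d\le 3n$ non-compulsory items. Counting volume gives $3b\ge 3(m+n)+2d$, so its value is $b-d\ge m+n-d/3\ge m$. □

Baldi et al. (2014) also define four semi-online algorithms, which hold arriving items in a buffer. FFBR and BFBR empty the buffer when it contains $k$ items, while FFTBR and BFTBR empty it after each time interval of length $\tau$. Any items left when the input ends are also released. Released items are loaded in order of arrival, by First Fit in FFBR and FFTBR and by Best Fit in the other two. At the end, unprofitable bins are discarded, except that bins with compulsory items must be kept. The original analysis of these algorithms needs a second construction, which depends on $k$. Here Lemma 1 is enough.

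**Theorem 2**

*For every $k>1$ and $\tau>0$, none of FFBR, BFBR, FFTBR and BFTBR has an asymptotic or an absolute worst case ratio for the GBPP.*

**Proof**

Let the compulsory items of $\iota_n$ arrive first. The buffer preserves the order of arrival, so they are packed three to a bin, and these bins are kept. By Lemma 1, (1) would again give $n\le K$ for every $n$. □

The two remarks below serve only to compare constructions. The proofs above do not use them.

**Remark 1**

The instances $\iota_n$ have three bin and item types in total. This is the minimum, because FFD and BFD are optimal when there is one bin type and one item type.

Indeed, suppose that there are $N$ items and that a bin costs $C$ and holds at most $q\ge1$ of them. If the items are compulsory, both heuristics use $\lceil N/q\rceil$ bins, which is optimal. Suppose instead that they are non-compulsory with profit $p\ge0$, and write $N=aq+r$ with $0\le r<q$. Since $b$ bins can hold at most $\min(bq,N)$ items, the best marginal gains from successive bins are $qp-C$ ($a$ times), then $rp-C$, and then $-C$. This sequence is non-increasing. The profitability test accepts a bin exactly when filling it greedily from the remaining items earns more than its cost. The heuristics therefore collect exactly the positive gains, as long as bins are available, and this is optimal.

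**Remark 2**

The objective can be made non-negative by charging the profits of the rejected items instead of subtracting those of the loaded ones. Theorem 1 concerns the original objective, and its form with fixed types has no counterpart for the modified one.

To see this, fix finitely many bin and item types with positive data. Share the cost of each non-empty bin equally among its items, and charge each rejected item its profit. The number of items in a bin is bounded, so every charge lies between two positive constants that depend only on the types. Hence any two solutions of an instance without empty bins have modified values within a constant factor of each other. A counterexample with positive data for that objective must therefore change its types as the ratio to be refuted grows.

## 4. Conclusion

Packing the compulsory items first is enough to deprive FFD and BFD of any worst case ratio for the GBPP with the cost-minus-profit objective. In $\iota_n$, every compulsory item could travel for free beside a non-compulsory item that pays for the bin, yet the heuristics pay for $n$ bins before they consider any such item. The argument does not depend on the profitability test or on the order of the non-compulsory items, so no change confined to those two components can restore a ratio.
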